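# On intersections of many mixing sets: compact formulations for two random factors and lower bounds for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the mixed-integer set defined by a joint chance constraint with $m$ equally likely scenarios and arbitrarily many rows, whose data depend affinely on $r$ random factors. The rows are grouped into blocks. Each block has its own continuous variables, confined to a polytope, and its rows have the same factor coefficients up to sign. This covers intersections of mixing sets with a cardinality constraint, two-sided constraints, and uncertain left-hand sides. For $r\le 2$ we give an exact extended formulation of polynomial size, and hence a polynomial-time optimization algorithm. We then show that two factors are the limit. For $r=3$ and polynomially many constraints, the worst-case extension complexity is $2^{\Theta(m)}$ with two-sided blocks, and lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt m\log m)}$ with one-row blocks. For ordinary mixing sets it is superpolynomial when $r=3$ and exponential when $r=4$.

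## 1. Introduction

A mixing set with binary variables has the form
$$\{(y,z)\in\mathbb R_+\times\{0,1\}^m:\ y+w_jz_j\ge w_j,\ j\in[m]\},$$
where $[m]:=\{1,\dots,m\}$. Its convex hull is described by the mixing, or star, inequalities [3, 10]. A joint chance constraint with a random right-hand side and $m$ equally likely scenarios gives one mixing set for each row. These sets share the vector $z$, and a cardinality constraint limits the number of violated scenarios.

Without the cardinality constraint, the mixing inequalities of the individual rows suffice as long as the continuous variables are unrelated [3]. Liu, Kılınç-Karzan and Küçükyavuz [16] considered the two rows of a two-sided constraint $|y_d-h|\le y_p-q$, which share their continuous variables. They found the convex hull under a nonnegativity assumption, and Kılınç-Karzan, Küçükyavuz and Lee [13] extended the result through submodularity. The questions left open in [16] concern general coefficients on shared variables, the cardinality constraint, and data of arbitrary sign.

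With the cardinality constraint, much less is known. Families of valid inequalities appear in [1, 7, 14, 18, 23]. Küçükyavuz [14] gave compact extended formulations for one row and for a special case of several rows. For a fixed number of rows or variables one can enumerate candidate solutions (see, e.g., [22]), but the work grows exponentially with that number. In general the problem is NP-hard [18].

The constraint in [16] has two rows, but it also has only two random quantities, $q$ and $h$. In this paper we bound the number $r$ of random quantities and allow any number of rows. We consider blocks of rows with separate continuous variables, as defined in Section 2. For $r\le2$ we obtain an exact formulation of polynomial size that includes the cardinality constraint and needs no sign condition on the data. The coefficients of the random quantities may themselves be decisions. If the blocks have bounded dimension, they may also share a bounded number of variables. We are not aware of an earlier compact formulation under this hypothesis, even for ordinary mixing sets.

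We also determine what happens for larger $r$. Table 1 summarizes the results.

**Table 1:** Worst-case extension complexity when the description of the blocks has size polynomial in $m$.

| Blocks | $r\le 2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|
| Mixing sets | polynomial | $m^{\Omega(\sqrt{\log m})}$ to $2^{O(\sqrt m\log m)}$ | $2^{\Theta(m)}$ |
| One row, left-hand side may be random | polynomial | $2^{\Omega(\sqrt m)}$ to $2^{O(\sqrt m\log m)}$ | $2^{\Theta(m)}$ |
| Two-sided | polynomial | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |

Our formulation represents the convex hull of the satisfied scenarios as a path in a network. Dynamic programming over convex polygons is classical [8]. For ordinary mixing sets the cost of a polygon is a generalized perimeter, so polynomial solvability in that special case is close to [8]. The passage from dynamic programs to formulations is due to Martin, Rardin and Campbell [19].

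The main difficulty is that a block may use any part of the polygon, and the network cannot remember which of the many blocks it has already served. We use the Euler characteristic to show that the optimal value of each block is a linear function of the path. The blocks can then be convexified one at a time, much as submodular constraints are in [13, Proposition 1].

Section 2 defines the set. Section 3 treats two factors, and Section 4 treats three or more. Section 5 lists some open questions.

## 2. Problem Setting

Let $\omega^1,\dots,\omega^m\in\mathbb R^r$ be scenarios, not necessarily distinct. We make three assumptions.

**A1.** The scenarios are equally likely, and at most $p<m$ of them may be violated.

**A2.** The continuous variables form $k$ blocks $x_i\in X_i$. Each $X_i\subseteq\mathbb R^{n_i}$ is a nonempty polytope given by $N_i$ inequalities.

**A3.** The rows of block $i$ are
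$$\big(\sigma a_i(x_i)\big)^\top\omega\ \le\ b_{i\sigma}(x_i),\qquad \sigma\in\Gamma_i. \tag{1}$$
Here $a_i:\mathbb R^{n_i}\to\mathbb R^r$ and $b_{i\sigma}:\mathbb R^{n_i}\to\mathbb R$ are affine, and $\Gamma_i$ is a set of diagonal matrices with diagonal entries $\pm1$.

We call scenario $j$ *kept* if $z_j=0$, and we study
$$\mathcal P:=\Big\{(x,z)\in \prod_{i\in[k]}X_i\times\{0,1\}^m:\ \sum_{j\in[m]}z_j\le p,\ \text{ (1) holds for every } i \text{ at every kept }\omega^j\Big\}.$$
Let $N:=\sum_i(n_i+N_i)$. The following blocks satisfy the assumptions and can be combined freely.

- **Mixing sets.** The block is a single row $y\ge a^\top\omega+\beta$, with $a,\beta$ constant and $y$ in an interval. An intersection of such blocks has $r$ factors when its right-hand side vectors lie in an affine space of dimension $r$.
- **Two-sided constraints.** The block is $|y_d-a^\top\omega|\le y_p$, with $\Gamma_i=\{I,-I\}$. The vector $a$ may be constant or a decision. Such constraints model line limits in power networks [6, 17].
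- **The constraints of [16].** For $\omega=(q,h)$, the block is $|y_d-a_2h|\le y_p-a_1q$, with $\Gamma_i=\{I,\operatorname{diag}(1,-1)\}$. The case $k=1$, $a_1=a_2=1$ is the two-sided constraint of [16], with its variables bounded.

In applications, further deterministic constraints usually couple the blocks. Then $\operatorname{conv}(\mathcal P)$ is the strongest convex relaxation that this substructure can provide.

An *extended formulation* of a polytope is a linear system that projects onto it. Its *size* is its number of variables and constraints. The *extension complexity* is the least number of inequalities in such a system. For a polytope $Y=\{x:Gx\le h\}$ and a variable $\mu\ge0$, the constraint $x\in\mu Y$ stands for $Gx\le\mu h$.

We use Balas's theorem [4]: the convex hull of a union of polytopes has a formulation whose size is linear in the total size of their formulations. Enumerating $z$ thus gives the $2^{O(m)}$ upper bounds in Table 1.

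## 3. A Compact Formulation for Two Factors

**Theorem 3.1.** *Suppose that $r\le2$ and that A1–A3 hold. Then $\operatorname{conv}(\mathcal P)$ has an extended formulation of size $O(m^{14}(m+N))$. For rational data it can be constructed in polynomial time, and linear optimization over $\mathcal P$ takes polynomial time.*

We have not tried to minimize the exponent. We may assume $r=2$, by appending a zero factor.

### 3.1 Convexifying one block at a time

Consider an acyclic network with a source and a sink. By a *path* we mean a source–sink path $\Pi$, with arc incidence vector $\mathbf 1_\Pi$. Let $\Phi$ be the polytope of unit flows, which is the convex hull of these vectors.

A family of polytopes $X(\Pi)$, possibly empty, is *additive* if for every vector $c$ and every $\tau\in\mathbb R$ there are numbers $\theta_e$ such that, for all paths $\Pi$,
$$\sum_{e\in\Pi}\theta_e=\begin{cases}1&\text{if } c^\top x\le\tau\text{ for some }x\in X(\Pi),\\0&\text{otherwise.}\end{cases}$$

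**Lemma 3.1.** *Let $X_1(\Pi),\dots,X_k(\Pi)$ be additive families, and put*
$$Q_i:=\operatorname{conv}\{(\mathbf 1_\Pi,x):\ \Pi\text{ a path},\ x\in X_i(\Pi)\}.$$
*Let each arc $e$ carry a nonempty polytope $Z_e\subseteq\mathbb R^m$, and put $Z(\Pi):=\sum_{e\in\Pi}Z_e$. Then the convex hull of $\bigcup_\Pi X_1(\Pi)\times\dots\times X_k(\Pi)\times Z(\Pi)$ is the projection onto $(x,z)$ of*
$$f\in\Phi,\qquad z=\sum_e z^e,\qquad z^e\in f_eZ_e\ \ \text{for all }e,\qquad (f,x_i)\in Q_i\ \ \text{for all }i. \tag{2}$$

*Proof.* System (2) defines a convex set. Every point of the union extends to a solution with $f=\mathbf 1_\Pi$, which gives one inclusion.

Conversely, take a solution of (2) and write $f=\sum_\Pi\lambda_\Pi\mathbf 1_\Pi$ for a probability distribution $\lambda$ on paths. Using the point $z^e/f_e\in Z_e$ on every path through $e$ shows that $z\in\sum_\Pi\lambda_\Pi Z(\Pi)$. Here and below, such Minkowski sums run over paths of positive weight.

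Fix $i$. Since $(f,x_i)\in Q_i$, there is a possibly different distribution $\lambda'$ with the same arc flows $f$ such that $x_i\in\sum_\Pi\lambda'_\Pi X_i(\Pi)$. For a vector $c$, let $v(\Pi):=\min\{c^\top x:x\in X_i(\Pi)\}$, with $v(\Pi)=+\infty$ if the set is empty.

By additivity, the event $v(\Pi)\le\tau$ has probability $\sum_e\theta_ef_e$ under both $\lambda$ and $\lambda'$. Hence $v$ has the same distribution under both. In particular, $X_i(\Pi)\neq\emptyset$ whenever $\lambda_\Pi>0$, and
$$c^\top x_i\ \ge\ \sum_\Pi\lambda'_\Pi v(\Pi)\ =\ \sum_\Pi\lambda_\Pi v(\Pi).$$
The right-hand side is the minimum of $c^\top x$ over $\sum_\Pi\lambda_\Pi X_i(\Pi)$. Since $c$ is arbitrary, $x_i$ belongs to this polytope.

Thus the single distribution $\lambda$ serves for $z$ and for all blocks, and $(x,z)$ lies in the required convex hull. □

We will establish additivity with the following standard property of the Euler characteristic [5, Section I.7]. We write $[Y]$ for the indicator function of a set $Y$.

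**Fact 3.1.** *If polytopes $Y_1,\dots,Y_s$ and real numbers $\theta_1,\dots,\theta_s$ satisfy $\sum_l\theta_l[Y_l]=0$, then $\sum_{l:\,Y_l\ne\emptyset}\theta_l=0$.*

### 3.2 Polygons as paths

Let $\Omega$ be the set of distinct scenario points, and let $\Gamma$ be the group of the four matrices $\operatorname{diag}(\pm1,\pm1)$. For $\rho\in\mathbb R^2$, write $\rho^\perp:=(-\rho_2,\rho_1)$.

Choose distinct directions $\rho^0=(1,0),\rho^1,\dots,\rho^T,\rho^{T+1}=(0,1)$ in the first quadrant, in counterclockwise order, such that every line through two points of $\Omega$ is orthogonal to some $\gamma\rho^t$ with $\gamma\in\Gamma$. We can take $T\le m^2$.

Let $C_t:=\operatorname{cone}(\rho^t,\rho^{t+1})$. The cones $\gamma C_t$, for $\gamma\in\Gamma$ and $0\le t\le T$, are the *sectors*. They tile the plane, and the four sectors with index $t$ form *stage* $t$. A direction in the interior of a sector takes distinct values at distinct points of $\Omega$.

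A *labeling* assigns a point $u(C)\in\Omega$ to every sector $C$. If $C'$ follows $C$ counterclockwise across the ray spanned by $\rho$, we call $(u(C),u(C'))$ the *step* at that ray. The labeling is *consistent* if every step satisfies
$$u(C')-u(C)\in\mathbb R_+\rho^\perp. \tag{3}$$
Let $K(u)$ be the convex hull of the labels. It may be a segment or a point.

**Lemma 3.2.**

(i) *If $u$ is consistent and $a\in C$, then $u(C)$ maximizes $a^\top\omega$ over $K(u)$.*

(ii) *For every nonempty $S\subseteq\Omega$ there is a consistent labeling with $K(u)=\operatorname{conv}(S)$.*

*Proof.* (i) Traverse the sectors once counterclockwise, starting at $C$. The number $a^\top\rho^\perp$ is nonpositive for the rays within half a turn after $a$, and nonnegative for the remaining rays. By (3), the value of $a$ at the labels is first nonincreasing and then nondecreasing until it returns to $a^\top u(C)$. It therefore never exceeds $a^\top u(C)$.

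(ii) Let $u(C)$ be the point of $S$ that maximizes the directions in the interior of $C$. This is well defined because all these directions order $\Omega$ in the same way. Both ends of the step at $\rho$ maximize $\rho$, and $u(C')$ also maximizes $\rho+\delta\rho^\perp$ for small $\delta>0$. This gives (3). Every vertex of $\operatorname{conv}(S)$ is the unique maximizer of an open set of directions, so it occurs as a label. □

Next we assign each scenario to one place where its membership in $K(u)$ can be tested. Fix $\bar\rho$ in the interior of $C_0$, and use $\bar\rho^\top\omega$ and $(\bar\rho^\perp)^\top\omega$ as horizontal and vertical coordinates. For a consistent labeling, $R:=u(C_0)$ and $L:=u(-C_0)$ are the rightmost and leftmost points of $K(u)$.

By (3) and Lemma 3.2(i), the nonzero steps from $C_0$ to $-C_0$ move left and trace the upper boundary of $K(u)$. The other nonzero steps move right and trace the lower boundary. We distinguish three cases.

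- If $\omega^j$ is not horizontally strictly between $L$ and $R$, assign $j$ to the source. In this case $\omega^j\in K(u)$ if and only if $\omega^j\in\{L,R\}$.
- Otherwise, if $\omega^j$ is on or above the line $LR$, assign $j$ to the upper step whose horizontal range contains it. In this case $\omega^j\in K(u)$ if and only if it is on or below that step.
- Otherwise, assign $j$ to the lower step whose horizontal range contains it. In this case $\omega^j\in K(u)$ if and only if it is on or above that step.

The range of a step includes its end and excludes its start, so every scenario is assigned exactly once. The scenarios assigned to a step, and the outcomes of their tests, depend only on that step and on $L$ and $R$.

We now define the network. Besides the source and the sink, it has nodes $(t,L,R,U,\kappa)$. Here $L,R\in\Omega$, the list $U$ gives labels for the four sectors of stage $t$, and $\kappa\in\{0,\dots,p\}$ is a counter. There are three kinds of arcs.

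1. An arc leads from the source, where the counter is $0$, to $(0,L,R,U,\kappa)$ if $U$ gives the labels $R$ and $L$ to $C_0$ and $-C_0$. It determines the steps at the two rays $\pm\rho^0$.
2. For $t\in[T]$, an arc leads from $(t-1,L,R,U,\kappa)$ to $(t,L,R,U',\kappa')$. It determines the steps at the four rays $\gamma\rho^t$.
3. For each final counter value $\kappa'\le p$, an arc leads from $(T,L,R,U,\kappa)$ to the sink. It determines the steps at the two rays $\pm\rho^{T+1}$.

We retain an arc only if its steps satisfy (3). Let $J_e$ be the set of scenarios assigned to the steps of $e$, together with those assigned to the source if $e$ is of the first kind. Let $J'_e\subseteq J_e$ consist of those that fail their membership test, and let $\kappa_e$ be the increase of the counter along $e$. Put
$$Z_e:=\Big\{z\in[0,1]^m:\ z_j=0\ (j\notin J_e),\quad z_j=1\ (j\in J'_e),\quad \sum_jz_j=\kappa_e\Big\},$$
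and delete $e$ if $Z_e$ is empty. Each $Z_e$ is an integral polytope.

An arc is specified by a stage, at most ten points of $\Omega$ and two counter values. Hence there are $O(m^{14})$ arcs. Each path $\Pi$ determines a consistent labeling, and so a polygon $K(\Pi)$. Define
$$X_i(\Pi):=\{x\in X_i:\ \text{(1) holds for all }\omega\in K(\Pi)\}. \tag{4}$$

**Lemma 3.3.** *The set $\bigcup_\Pi X_1(\Pi)\times\dots\times X_k(\Pi)\times Z(\Pi)$ has the same convex hull as $\mathcal P$.*

*Proof.* The sets $J_e$, $e\in\Pi$, partition $[m]$. Hence a vertex $z$ of $Z(\Pi)$ is binary, has at most $p$ ones, and keeps only scenarios in $K(\Pi)$. Together with any $x_i\in X_i(\Pi)$, $i\in[k]$, it gives a point of $\mathcal P$.

Conversely, let $(x,z)\in\mathcal P$. Apply Lemma 3.2(ii) to the set of kept points, which is nonempty because $p<m$. Follow the resulting labeling, with $\kappa_e=\sum_{j\in J_e}z_j$. This gives a path with $z\in Z(\Pi)$. The rows are affine in $\omega$, so they hold on all of $K(\Pi)$. □

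### 3.3 The blocks

Let $e$ be an arc entering a node of stage $t$, and let $\gamma\in\Gamma$. Using the labels stored in that node, define
$$X_i(e,\gamma):=\big\{x\in X_i:\ a_i(x)\in\gamma C_t,\quad (\sigma a_i(x))^\top u(\sigma\gamma C_t)\le b_{i\sigma}(x)\ \ (\sigma\in\Gamma_i)\big\}.$$
If $a_i(x)\in\gamma C_t$, then $\sigma a_i(x)\in\sigma\gamma C_t$. Lemma 3.2(i) therefore gives, for every path $\Pi$ through $e$,
$$X_i(e,\gamma)=X_i(\Pi)\cap\{x:a_i(x)\in\gamma C_t\}. \tag{5}$$
This is where A3 is used: all rows of a block attain their maxima at labels of the same stage.

**Lemma 3.4.** *The family $X_i(\Pi)$ is additive.*

*Proof.* For a sector $C$, let $\partial_1C$ and $\partial_2C$ be its two closed boundary rays. On $\mathbb R^2$ we have
$$1=[\{0\}]+\sum_C\Big([C]-\tfrac12[\partial_1C]-\tfrac12[\partial_2C]\Big).$$
Indeed, an interior point of a sector is counted once. A nonzero point of a ray contributes $\tfrac12$ for each of two sectors. At the origin, every term of the sum vanishes.

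Evaluate this identity at $a_i(x)$, and multiply it by the indicator function of $X_i(\Pi)\cap H$, where $H:=\{x:c^\top x\le\tau\}$. By (5),
$$[X_i(\Pi)\cap H]=[X_i^0\cap H]+\sum_{e,\gamma}\Big([X_i(e,\gamma)\cap H]-\tfrac12[X_i^1(e,\gamma)\cap H]-\tfrac12[X_i^2(e,\gamma)\cap H]\Big).$$
The sum runs over $\gamma\in\Gamma$ and the arcs of $\Pi$ other than the last. The set $X_i^l(e,\gamma)$ is the part of $X_i(e,\gamma)$ where $a_i(x)\in\partial_l(\gamma C_t)$, and
$$X_i^0:=\{x\in X_i:\ a_i(x)=0,\ \ b_{i\sigma}(x)\ge0\ (\sigma\in\Gamma_i)\}.$$

All these sets are polytopes. By Fact 3.1, the identity remains true when each indicator function is replaced by $1$ if its set is nonempty and by $0$ otherwise. Each term of the sum then depends only on its arc. The term for $X_i^0$ is constant and can be added to the arcs leaving the source. □

It remains to describe $Q_i$. We introduce nonnegative variables $g_e,\mu_{e\gamma}$ and vectors $x^{e\gamma}$, all fixed to zero on the arcs entering the sink. For a node $\nu$, let $\delta_\nu=1$ if $\nu$ is the source and $\delta_\nu=0$ otherwise. Consider
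$$\begin{aligned}
&g_e+\sum_\gamma\mu_{e\gamma}\le f_e&&\text{for all }e,\\
&\sum_{e\text{ leaves }\nu}\Big(g_e+\sum_\gamma\mu_{e\gamma}\Big)=\delta_\nu+\sum_{e\text{ enters }\nu}g_e&&\text{for all }\nu\ne\text{sink},\\
&x_i=\sum_{e,\gamma}x^{e\gamma},\qquad x^{e\gamma}\in\mu_{e\gamma}X_i(e,\gamma).
\end{aligned}\tag{6}$$

**Lemma 3.5.** *System (6), together with $f\in\Phi$, is an extended formulation of $Q_i$.*

*Proof.* Take two copies of the network. For each pair $(e,\gamma)$, add a crossing arc from the tail of $e$ in the first copy to its head in the second. Put flow $g$ on the first copy, $\mu$ on the crossing arcs, and $f_e-g_e-\sum_\gamma\mu_{e\gamma}$ on the second copy. The first two lines of (6) say that this is a unit flow from the first source to the second sink.

This flow decomposes into paths $\Pi$ of the original network, each marked with one pair $(e,\gamma)$ where $e\in\Pi$. To such a marked path we attach the point $x^{e\gamma}/\mu_{e\gamma}$, which lies in $X_i(\Pi)$ by (5). If $\mu_{e\gamma}=0$, then $x^{e\gamma}=0$ because $X_i$ is bounded. Hence $(f,x_i)\in Q_i$.

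Conversely, the sectors cover the plane. By (5), every $x\in X_i(\Pi)$ therefore lies in some $X_i(e,\gamma)$ with $e\in\Pi$. Marking this pair gives a solution of (6). □

We can now complete the argument.

*Proof of Theorem 3.1.* By Lemmas 3.1, 3.3 and 3.4, system (2) projects onto $\operatorname{conv}(\mathcal P)$. Replace each condition $(f,x_i)\in Q_i$ by its own copy of (6). Each of the $O(m^{14})$ arcs contributes $O(m+N)$ variables and constraints.

For rational data, all coefficients can be computed in polynomial time. Lexicographic linear optimization finds an optimal vertex of $\operatorname{conv}(\mathcal P)$, and such a vertex belongs to $\mathcal P$. □

### 3.4 Shared continuous variables

Suppose now that all blocks also depend on a common vector $x_0\in\mathbb R^d$. That is, $(x_0,x_i)\in X_i\subseteq\mathbb R^{d+n_i}$, and $a_i$ and $b_{i\sigma}$ are affine in $(x_0,x_i)$.

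**Corollary 3.1.** *Let $r\le2$. If $d$ and $n:=\max_in_i$ are bounded by constants, then the convex hull of the resulting set has an extended formulation of polynomial size.*

*Proof.* Let $(x,z)$ be a vertex of the convex hull. Then $x$ is a vertex of the polytope obtained by fixing $z$. Let $A_i$ be the affine subspace of $\mathbb R^{d+n_i}$ defined by the constraints of block $i$ that are tight at $x$, and let $B_i$ be its projection onto $\mathbb R^d$.

If $\bigcap_iB_i$ contained a point other than $x_0$, lifting it to each $A_i$ would give a direction along which $x$ can move both ways. Hence $\bigcap_iB_i=\{x_0\}$, and at most $d$ of the $B_i$ suffice to determine this point.

Each $A_i$ is an intersection of at most $d+n$ hyperplanes from a list of $N_i+4m$. So $x_0$ belongs to an explicit list of at most $\big(k(N+4m+1)^{d+n}\big)^d$ points. Apply Theorem 3.1 with $x_0$ fixed at each of these points, discard the infeasible ones, and use Balas's theorem. □

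## 4. Three or More Factors

Extension complexity does not increase when we pass to a face or to an affine image. The correlation polytope
$$\mathrm{COR}(n):=\operatorname{conv}\{\zeta\zeta^\top:\zeta\in\{0,1\}^n\}$$
has exponential extension complexity [9], in fact at least $1.5^n$ [12]. The maximum stable set problem on $n$ vertices is a linear optimization problem over it.

Our constructions pass through a sequence of faces. They also give computational reductions, because the inequalities defining these faces can be added to the objective with sufficiently large multipliers of polynomial encoding length.

### 4.1 Exponential lower bounds

**Theorem 4.1.** *In each of the following cases, linear optimization over $\mathcal P$ is NP-hard. Moreover, for every $m$ divisible by four there is an instance with $m^2/4$ blocks of one variable each whose extension complexity is at least $1.5^{m/4}$.*

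(i) *$r=4$, and all blocks are mixing sets.*

(ii) *$r=3$, and all blocks are two-sided with constant $a$.*

(iii) *$r=2$, and A3 is relaxed to allow two arbitrary rows with random right-hand sides in each block.*

*Proof.* Let $m=4n$ and $p=2n$. Split the scenarios into two groups, each indexed by $[2n]$. For each pair $(u,v)\in[2n]^2$ we construct a block with one variable $y_{uv}\in[-1,0]$. Its rows force $y_{uv}=0$ if scenario $u$ of the first group or scenario $v$ of the second group is kept, and impose nothing otherwise.

For (i) and (iii), give these two scenarios the parameters $s=u$ and $s=2n+v$, respectively. In case (i), let $\omega=(s,s^2,s^3,s^4)$ and use the row
$$y_{uv}\ge-(s-u)^2(s-2n-v)^2.$$
In case (iii), let $\omega=(s,s^2)$ and use the two rows
$$y_{uv}\ge-(s-u)^2,\qquad y_{uv}\ge-(s-2n-v)^2.$$

For (ii), let the two groups consist of the points $(s,0,m^2-s^2)$ and $(0,s,s^2-m^2)$, for $s\in[2n]$. Put $W:=m^2+(u^2+v^2)/2$ and use
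$$\big|2u\omega_1-2v\omega_2+\omega_3-(u^2-v^2)/2\big|\le W+y_{uv}.$$
The left-hand side equals $W-(s-u)^2$ on the first group and $W-(s-v)^2$ on the second, as required.

Let $\zeta$ and $\zeta'$ be the parts of $z$ belonging to the two groups. In all three cases $-y_{uv}\le\zeta_u\zeta'_v$, and hence
$$-\sum_{u,v}y_{uv}\le\Big(\sum_u\zeta_u\Big)\Big(\sum_v\zeta'_v\Big)\le n^2.$$
On the face where $-\sum_{u,v}y_{uv}=n^2$, each of $\zeta,\zeta'$ has $n$ ones, and $-y_{uv}=\zeta_u\zeta'_v$. Restricting further to $y_{uu}=0$ for all $u$ gives $\zeta'=\mathbf 1-\zeta$.

On this face, $\zeta_u+y_{u,n+u}=\zeta_u\zeta_{n+u}\ge0$ for $u\in[n]$. Equality for all these $u$ forces $\zeta_{n+u}=1-\zeta_u$. Then $-y_{u,n+v}=\zeta_u\zeta_v$ for $u,v\in[n]$, and every binary vector $(\zeta_1,\dots,\zeta_n)$ occurs. The final face therefore maps onto $\mathrm{COR}(n)$. □

The reduction is a geometric version of the clique reduction in [18]. Case (iii) shows that A3 cannot be dropped. Viewing its rows as separate blocks that share variables also shows that the bound on $d$ in Corollary 3.1 is needed.

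### 4.2 One-row blocks with three factors

For $w\in\mathbb R^2$, let $\hat w:=(w,\|w\|^2)\in\mathbb R^3$. For a pair $e=uv$ of points in the plane, define the affine function
$$\ell_e(\omega):=(u+v)^\top(\omega_1,\omega_2)-\omega_3-u^\top v.$$
Then
$$\ell_e(\hat w)=-(w-u)^\top(w-v). \tag{7}$$
This value is zero at $u$ and $v$, and negative outside the closed disk with diameter $uv$.

**Theorem 4.2.** *Let $r=3$, and suppose that A1–A3 hold with one row in each block. Then $\operatorname{conv}(\mathcal P)$ has an extended formulation of size $2^{O(\sqrt m\log m)}N$. For infinitely many $m$ there are such instances with $N=O(m)$ and extension complexity $2^{\Omega(\sqrt m)}$.*

*Proof.* The upper bound is proved in Appendix A. For the lower bound, take the scenarios $\hat w$ for $w\in[n]^2\cup\{(0,0)\}$, and let $p=m-1$. Restrict to the face where the scenario of $(0,0)$ is kept, and put $\zeta:=\mathbf 1-z$.

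Let $e=uv$ be an edge of the $n\times n$ grid. By (7), $\ell_e\le-1$ at all scenarios other than $\hat u$ and $\hat v$. Let $h_e$ be an affine function with $h_e(\hat u)=1$ and $h_e(\hat v)=-1$. Choose $M$ such that $M\ge1+|h_e|$ at every scenario. Introduce the two blocks
$$\begin{aligned}
&1+\ell_e(\omega)\le y_e,&&y_e\in[0,1],\\
&1+M\ell_e(\omega)+x_eh_e(\omega)\le\pi_e,&&(x_e,\pi_e)\in[-1,1]\times[0,1].
\end{aligned}$$

The least feasible $y_e$ is $\max\{\zeta_u,\zeta_v\}$. The second block requires $\pi_e\ge1+x_e$ if $u$ is kept, and $\pi_e\ge1-x_e$ if $v$ is kept. So the least feasible $\pi_e$ is $\zeta_u\zeta_v$.

Thus $y_e+\pi_e\ge\zeta_u+\zeta_v$ is valid. The face on which all these inequalities are tight projects onto the convex hull of the vectors $\big(\zeta,(\zeta_u\zeta_v)_{uv}\big)$, $\zeta\in\{0,1\}^{[n]^2}$. This is the correlation polytope of the grid, whose extension complexity is $2^{\Omega(n)}$ by [2]. □

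### 4.3 Ordinary mixing sets with three factors

The preceding construction uses an uncertain left-hand side to make pairs of scenarios conflict. For ordinary mixing sets, the cardinality constraint is the only source of conflict. We use it to force logarithmically many choices, each from a large set, and we connect these choices as in Marx's grid tiling reductions [20].

**Theorem 4.3.** *For infinitely many $m$ there is an instance with $r=3$ and at most $2m$ blocks, all of them mixing sets, whose extension complexity is at least*
$$1.5^{(\log_2m)^{3/2}/8}.$$
*Unless the Exponential Time Hypothesis fails, linear optimization over $\mathcal P$ for $r=3$ and blocks that are mixing sets cannot be done in polynomial time.*

*Proof.* **The graph.** For integers $i,j$, let $A_{ij}:=(3i,3j)$ and $B_{ij}:=(3i+1,3j+1)$. Join $B_{ij}$ to $A_{ij}$, $A_{i,j+1}$ and $A_{i+1,j}$ by edges of types $0$, $1$ and $2$, respectively. Every vertex meets one edge of each type.

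The closed disk with an edge $e$ as diameter contains no other vertex. By (7) and integrality, $\ell_e(\hat w)\le-1$ for all vertices $w\notin e$. The three neighbors of a vertex are not collinear. Hence the functions $\ell_e$ of its three edges have linearly independent linear parts.

Fix $n$, and put $D:=2^{n^2}$ and $G:=2n^2$. We use the $G$ vertices $A_{ij},B_{ij}$ with $i,j\in[n]$, numbered by $g(w)\in\{0,\dots,G-1\}$.

**The scenarios.** An *item* is a triple $I=(w,\alpha,\beta)$, where $w$ is one of these vertices and $\alpha,\beta\in\{0,\dots,D-1\}$. It gives the edges of types $0,1,2$ at $w$ the values
$$s_e=-\alpha-D\beta,\qquad s_e=\alpha,\qquad s_e=D\beta,$$
respectively. These values sum to zero and lie in $[-D^2,D^2]$. On this interval the function $\varphi(s):=s-s^2/(4D^2)$ is strictly concave, with $\tfrac12\le\varphi'\le\tfrac32$.

For a small $\eta>0$, let $\omega(I)$ be the unique point satisfying $\ell_e(\omega(I))=\eta\varphi(s_e)$ for the three edges at $w$. It tends to $\hat w$ as $\eta\to0$. Define
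$$\ell_I:=\sum_{e\ni w}\frac{\ell_e-\eta\varphi(s_e)}{\varphi'(s_e)}.$$
Then $\ell_I(\omega(I))=0$. For another item $I'$ at $w$, with values $s'_e$, strict concavity gives
$$\ell_I(\omega(I'))<\eta\sum_{e\ni w}(s'_e-s_e)=0.$$
For an item $I'$ at another vertex, $\ell_I(\omega(I'))$ tends to a number at most $-4/3$ as $\eta\to0$. This is because that vertex lies on at most one of the three edges at $w$.

Choose $\eta$ so small that $\ell_I$ is negative at all other items, for every $I$. Require also that each $\ell_e$ lies in $(-\frac12,\frac12)$ at the items of its endpoints and is below $-\frac12$ at all other items. A rational $\eta$ with $O(n^2)$ bits suffices. Rescale each $\ell_I$ so that it is at most $-1$ at all other items.

Take $2^{g(w)}$ copies of $\omega(I)$ for each item $I$ at $w$. Thus $m=D^2(2^G-1)<2^{4n^2}$. Choose $p$ so that at least $2^G-1$ scenarios must be kept, and call an item kept if one of its copies is kept.

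**The blocks.** For every item $I$, and for every edge $e$ joining two of the $G$ vertices, introduce
$$y_I\ge1+\ell_I(\omega),\quad y_I\in[0,1];\qquad\qquad y_e\ge\ell_e(\omega),\quad y_e\in[-\tfrac12,\tfrac12].$$
There are at most $2m$ blocks. The first kind forces $y_I=1$ if $I$ is kept and imposes nothing otherwise.

**The faces.** The inequality $\sum_{I=(w,\alpha,\beta)}2^{g(w)}y_I\ge2^G-1$ is valid. Where it is tight, $(y_I)$ is the incidence vector of the kept items, and their weights $2^{g(w)}$ sum to $2^G-1$.

A representation of $2^G-1$ as a sum of powers of two has at least $G$ terms, with equality only for the binary expansion. So $\sum_Iy_I\ge G$ is valid on this face. Where it is tight, exactly one item is kept at each vertex.

On the resulting face, each edge $e=uv$ gives the valid inequality
$$2y_e\ \ge\sum_{I\text{ at }u\text{ or }v}\ell_e(\omega(I))\,y_I.$$
Since $\varphi$ is injective, this can be tight exactly when the two kept items give $e$ the same value. Make all these inequalities tight. Edges of type $0$ then transmit both $\alpha$ and $\beta$, edges of type $1$ transmit $\alpha$, and edges of type $2$ transmit $\beta$.

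The feasible points of this face therefore correspond to arbitrary vectors $(\alpha_1,\dots,\alpha_n)$ and $(\beta_1,\dots,\beta_n)$. The items kept at $A_{ij}$ and $B_{ij}$ carry $(\alpha_i,\beta_j)$. Finally, set $y_I=0$ for the items at $A_{ii}$ with $\alpha\ne\beta$, which forces $\beta_i=\alpha_i$.

The numbers $\alpha_1,\dots,\alpha_n$ have $n^3$ free binary digits in total. The product of a digit of $\alpha_i$ and a digit of $\alpha_j$ is the sum of $y_I$ over the items at $A_{ij}$ for which these digits of $\alpha$ and $\beta$ equal one. Hence the final face maps linearly onto $\mathrm{COR}(n^3)$. The first claim follows from $n^3\ge(\log_2m)^{3/2}/8$.

The instance can be built in time $2^{O(n^2)}$. A polynomial-time algorithm would thus solve the maximum stable set problem on $n^3$ vertices in time $2^{O(n^2)}$. This contradicts the Exponential Time Hypothesis [11]. □

## 5. Concluding Remarks and Future Directions

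Under A1–A3, two is the largest number of random factors for which the convex hull always has a compact formulation. This threshold is the same for ordinary mixing sets, for two-sided constraints, and for uncertain left-hand sides.

Theorem 3.1 is a structural result. Its formulation is too large for direct use, and it does not list the facets in the original variables. Smaller networks, and families of cuts obtained by projecting (2) and (6), deserve further study. The main theoretical question left open is the exact order for ordinary mixing sets with three factors. Theorems 4.2 and 4.3 place it between $m^{\Omega(\sqrt{\log m})}$ and $2^{O(\sqrt m\log m)}$.

## Appendix A. Proof of the Upper Bound in Theorem 4.2

We again apply Lemma 3.1. The network guesses planar separators of the unknown solution, as is done for Voronoi diagrams in [21]. We absorb the sign matrix of each row into $a_i$.

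**Reduction.** If all scenarios are coplanar, Theorem 3.1 applies. Otherwise, the points of $\mathcal P$ whose kept scenarios are coplanar are covered by $O(m^3)$ applications of that theorem. We use one for each plane spanned by three scenarios, with $z_j=1$ off the plane.

For every other point of $\mathcal P$, the convex hull of the kept scenarios contains the centroid of some four scenarios in its interior. By Balas's theorem, we may fix this centroid. We translate it to the origin.

**The network.** A *triangle* $\Delta$ is a triple of linearly independent scenario points. Let $\rho_\Delta$ be the vector with $\rho_\Delta^\top\omega=1$ on $\Delta$. Fix a vector $w$ outside every plane spanned by two scenario points, and define the half-open cone
$$C_\Delta:=\{\omega:\ \omega+\delta w\in\operatorname{cone}(\Delta)\text{ for all small }\delta>0\}.$$

A *side* is a triangle together with one of its edges. Two sides, of triangles $\Delta$ and $\Delta'$, *fit* if three conditions hold:

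- They have the same edge.
- Their third points are strictly separated by the plane spanned by that edge.
- Each third point satisfies the inequality $\rho^\top\omega\le1$ of the other triangle.

A node records the number of triangles placed so far, which is at most $2m$, and a list of at most $c_0\sqrt m$ unmatched sides, for a constant $c_0$. It also records the number of placed cones containing $w$, which is $0$ or $1$, and a counter $\kappa\le p$.

An arc places one triangle $\Delta$. It matches some sides of $\Delta$ with fitting sides from the list, removes the matched sides, and adds the other sides of $\Delta$ to the list. Define $Z_e$ as in Section 3.2, using the increase of the counter and
$$J_e=\{j:\omega^j\in C_\Delta\},\qquad J'_e=\{j\in J_e:\rho_\Delta^\top\omega^j>1\}.$$
The sink is entered, with $Z_e=\{0\}$, from the nodes that have an empty list and exactly one cone containing $w$. The network has size $2^{O(\sqrt m\log m)}$.

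**Paths give convex polytopes.** On a path, all sides are matched. When a moving point crosses the boundary of a placed cone generically, it enters the matched cone. The number of cones containing a generic point is therefore constant, and it equals one. Thus the sets $C_\Delta$ partition $\mathbb R^3$.

Consider the function equal to $\rho_\Delta^\top\omega$ on $C_\Delta$. By the fitting condition, it is continuous and convex along every generic line. It is therefore the maximum of these linear functions. Consequently the tetrahedra $\operatorname{conv}(\Delta\cup\{0\})$ tile the convex polytope
$$K(\Pi):=\{\omega:\rho_\Delta^\top\omega\le1\text{ for all placed }\Delta\}.$$

**Convex polytopes give paths.** Take a polytope whose vertices are scenario points and whose interior contains the origin. Triangulate its boundary without new vertices. The adjacency graph of the triangles is planar and cubic, with at most $2m$ vertices.

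By the planar separator theorem [15], an $s$-vertex planar graph has $O(\sqrt s)$ vertices whose removal leaves two mutually nonadjacent parts of at most $2s/3$ vertices each. Order the two parts recursively, and put the separator last. Summing a geometric series shows that only $O(\sqrt m)$ edges leave each initial segment of this order. For a suitable $c_0$, the triangles can therefore be placed in this order.

Hence the proof of Lemma 3.3 applies, with $X_i(\Pi)$ defined by (4). The union over all paths lies in $\operatorname{conv}(\mathcal P)$ and contains every point of $\mathcal P$ associated with the chosen centroid.

**Additivity.** Fix $i,c,\tau$, and let $Y:=\{x\in X_i:c^\top x\le\tau\}$. If $Y$ is empty, take all $\theta_e=0$. Otherwise let
$$O:=\Big\{\omega:\ \min_{x\in Y}\big(a_i(x)^\top\omega-b_i(x)\big)>0\Big\}.$$
This set is convex. The function in parentheses is affine in each argument. By the minimax theorem, $X_i(\Pi)$ meets $Y$ if and only if $K(\Pi)$ misses $O$.

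The sets $C_\Delta\cap\operatorname{conv}(\Delta\cup\{0\})$ partition $K(\Pi)$. Each is a tetrahedron with some facets removed, so its indicator function is a signed sum of indicator functions of faces, depending only on $\Delta$.

Only finitely many such faces and polytopes $K(\Pi)$ occur. Choose a polytope $O'\subseteq O$ that meets each of them that $O$ meets. Multiply the indicator identity for $K(\Pi)$ by $[O']$ and apply Fact 3.1. The indicator of the event that $K(\Pi)$ meets $O$ is then a sum of arc terms, and so is the indicator of its complement. This proves additivity.

**A formulation of $Q_i$.** The normal cone of $K(\Pi)$ at a vertex $u$ is generated by the vectors $\rho_\Delta$ of the placed triangles containing $u$. By Carathéodory's theorem, a point $x\in X_i$ lies in $X_i(\Pi)$ if and only if there are a scenario point $u$ and placed triangles $\Delta_1,\Delta_2,\Delta_3$ containing $u$, not necessarily distinct, such that
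$$a_i(x)\in\operatorname{cone}(\rho_{\Delta_1},\rho_{\Delta_2},\rho_{\Delta_3}),\qquad a_i(x)^\top u\le b_i(x). \tag{8}$$

No path places a triangle twice, so the paths that place three given triangles form a face of $\Phi$. Hence $Q_i$ is the convex hull of $O(m^{10})$ sets, each the product of a face of $\Phi$ and a polytope $\{x\in X_i:\text{(8)}\}$. Balas's theorem and Lemma 3.1 now give a formulation of size $2^{O(\sqrt m\log m)}N$. □
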